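# Counting Limiting Jacobians of Lexicographic Linear Programs

Claude

*Autonomous unpublished manuscript*

**Abstract** The optimal values of a lexicographic linear program with $r$ objectives form a nonsmooth function of $p$ parameters in its right-hand side. Each limiting Jacobian is made of limiting gradients of the components, but not every choice of gradients occurs. This work asks how many choices can occur at an interior point when each row is drawn from a list of $N$ vectors, with $p\ge2$ and $r$ fixed. All $N^r$ can occur if $r<p$, and only a polynomially small fraction if $r\ge p$. For two parameters, the maximum has exact order $N^{2-(2/3)^{r-1}}$. For every $p\ge2$, the exponent stays below $2(p-1)$ and tends to it as $r$ grows, even if the lists must contain all limiting gradients. The proofs rest on a characterization of the sets of matrices that can occur together. It also determines when Clarke's generalized Jacobian equals the product of the generalized gradients.

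**Keywords** Lexicographic Linear Programming · Generalized Derivatives · B-subdifferential · Minkowski Sums · Incidence Geometry

**Mathematics Subject Classification** 49J52 · 52C10 · 90C05 · 90C29 · 90C31

## 1 Introduction

A lexicographic linear program (LLP) minimizes several linear objectives in a fixed order of priority. Its vector of optimal values is a piecewise linear function of the right-hand side, which makes it suitable for embedding in dynamic models [1]. Gomez, Höffner, Khan and Barton [2] showed how to compute limiting Jacobians of this function, that is, elements of its B-subdifferential.

Appendix C of [2] examines an LLP with two objectives, each having two limiting gradients. Only two of the four resulting matrices are limiting Jacobians, because the kinks of the components line up. This paper asks how far the lexicographic structure forces such behavior. With $r$ objectives, $p$ parameters and $N$ candidates for each row, how many of the $N^r$ matrices can be limiting Jacobians at one point?

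Two neighboring cases are understood. If all components are convex, limiting Jacobians correspond to vertices of a Minkowski sum, and their maximum number has order $N^{\min\{r,p-1\}}$ [3–6]. Solutions of parametric linear programs, on the other hand, can reproduce any continuous piecewise affine map [7], and for $p\ge2$ such a map can realize all $N^r$ matrices. LLP values fall strictly between these cases when $r\ge p\ge 2$. For two parameters, their exponents are

$$1,\quad \tfrac43,\quad \tfrac{14}9,\quad \tfrac{46}{27},\quad\dots,\quad 2-\left(\tfrac23\right)^{r-1},\quad\dots$$

In general, the exponent tends to $2(p-1)$ as $r$ grows, which is twice its limit for convex components.

The closest earlier work concerns points in convex position in a sum of two planar sets. Eisenbrand, Pach, Rothvoß and Sopher [8] proved a bound of Szemerédi–Trotter type, and Bílka et al. [9] showed that it is tight. Once LLPs have been translated into this language, the case $p=r=2$ of Theorem 3.3 is essentially their result. For unrestricted sums of $r$ planar sets, the exponent grows linearly with $r$ [10], so the bounded sequence above is an effect of the priorities. The translation uses the classical device of rapidly decreasing weights [11, 12].

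Section 2 defines the counting problems and the notion of lexicographic position. Section 3 characterizes the limiting Jacobians of LLPs and proves the bounds. Section 4 gives a small example, and Section 5 records the exponents that remain undetermined.

## 2 Mathematical Preliminaries

The rows $J_1,\dots,J_r$ of a matrix $J\in\mathbb R^{r\times p}$ are regarded as linear functionals. The product $G_1\times\dots\times G_r$ is the set of matrices with $J_i\in G_i$ for all $i$.

Write $y\succeq0$ if $y=0$ or the first nonzero entry of $y$ is positive. This order is preserved by sums and nonnegative multiples. With $w_\epsilon:=(1,\epsilon,\dots,\epsilon^{r-1})^{\mathrm T}$, we have $y\succeq 0$ if and only if $w_\epsilon^{\mathrm T}y\ge0$ for all sufficiently small $\epsilon>0$.

Piecewise linear and piecewise affine maps are continuous and have finitely many selection functions [13]. A *piece* of such a map is an affine map with which it agrees on a nonempty open set. A piece is counted once, however often it recurs. Asymptotic notation refers to $N\to\infty$, and its constants may depend on $p$ and $r$.

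### 2.1 Definition of LLPs

Let $C$ have $r$ rows, one for each objective. For $u\in\mathbb R^p$, define

$$h(z):=\operatorname{lex\,min}\{Cv: Av=z,\ v\ge0\},\qquad f(u):=h(Bu+b_0).\tag{1}$$

**Assumption 2.1** The matrix $A$ has full row rank, $Cv\succeq0$ whenever $Av=0$ and $v\ge0$, and (1) is feasible for all $u$ near $u_0$.

The second condition ensures that the minimum exists whenever (1) is feasible, since the first unbounded level would supply a ray with $Cv\prec0$. The additional rank condition in [2] can be met without changing $h$: append $r$ variables with zero columns in $A$ and unit columns in $C$. Assumption 2.1 holds for every LLP below.

By [2, Proposition 3.5], $f$ is piecewise affine. Hence $f(u_0+d)=f(u_0)+f'(u_0;d)$ for small $d$. The B-subdifferential $\partial_Bf(u_0)$ is the set of pieces of $f'(u_0;\cdot)$, and $\partial_Bf_i(u_0)$ is the set of their $i$th rows. Taking convex hulls gives Clarke's generalized Jacobian and generalized gradients, which satisfy [14, Proposition 2.6.2]

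$$\partial f(u_0)\subset\partial f_1(u_0)\times\dots\times\partial f_r(u_0).\tag{2}$$

**Definition 2.1** Consider LLPs of any size with $p$ parameters and $r$ objectives.

(a) $\Phi(p,r,N)$ is the maximum of $|\partial_Bf(u_0)\cap(G_1\times\dots\times G_r)|$ over all such LLPs and all lists with $|G_i|\le N$.

(b) $\Psi(p,r,N)$ is the maximum of $|\partial_Bf(u_0)|$ over those LLPs with $|\partial_Bf_i(u_0)|\le N$ for all $i$.

In (b) the lists must be *complete*, meaning that they contain every limiting gradient. Thus $\Psi\le\Phi\le N^r$. Both quantities are nondecreasing in $r$, because zero objectives can be appended.

### 2.2 Lexicographically Convex Functions

**Definition 2.2** A map $\varphi:\mathbb R^p\to\mathbb R^r$ is *lexicographically convex* if

$$\varphi((1-\lambda)d+\lambda d')\preceq(1-\lambda)\varphi(d)+\lambda\varphi(d')\qquad\text{for all }d,d'\text{ and }\lambda\in[0,1].$$

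This holds, in particular, if $w_\epsilon^{\mathrm T}\varphi$ is convex for all sufficiently small $\epsilon>0$.

**Proposition 2.1** *The map $\varphi:=f'(u_0;\cdot)$ is lexicographically convex, and*

$$\varphi(d)=\operatorname{lex\,max}\{Jd:J\in\partial_Bf(u_0)\}.\tag{3}$$

*Proof:* A convex combination of optimal solutions is feasible for the same combination of right-hand sides. This gives the convexity inequality for $f$ near $u_0$, and then for $\varphi$ by positive homogeneity.

Let $\varphi$ agree with $J$ near $d_0$. For any $d$ and small $\lambda>0$,

$$J((1-\lambda)d_0+\lambda d)\preceq(1-\lambda)Jd_0+\lambda\varphi(d),$$

so $Jd\preceq\varphi(d)$. By continuity, equality holds for some piece $J$. □

### 2.3 Matrices in Lexicographic Position

**Definition 2.3** Let $\mathcal J\subset\mathbb R^{r\times p}$ be finite. A vector $d$ is a *witness* of $J\in\mathcal J$ if, for every other $J'\in\mathcal J$,

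$$(J_i-J_i')d>0,\quad\text{where $i$ is the first row in which $J$ and $J'$ differ.}$$

The set $\mathcal J$ is in *lexicographic position* if each of its elements has a witness.

The witnesses of a given matrix form an open convex cone.

**Lemma 2.1** *Let $\mathcal J$ be in lexicographic position.*

*(a) Every subset of $\mathcal J$ is in lexicographic position. So is the set of truncations of its elements to their first $j$ rows. In both cases, witnesses remain witnesses.*

*(b) Let $H$ be a linear subspace. The elements of $\mathcal J$ that have a witness in $H$ have distinct restrictions to $H$, and these restrictions are in lexicographic position.*

*(c) Every element of $\mathcal J$ is a vertex of $\operatorname{conv}\mathcal J$. For small $\epsilon>0$, the vectors $w_\epsilon^{\mathrm T}J$ are distinct and in convex position, meaning that each is a vertex of their convex hull.*

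*Proof:* Part (a) follows from the definition. In (b), the first row in which two such matrices differ also differs on $H$, as a witness in $H$ shows. It is therefore the first row in which their restrictions differ.

For (c), fix one witness $d$ of each $J$. The finitely many inequalities $w_\epsilon^{\mathrm T}(J-J')d>0$, with $J'\ne J$, all hold for small $\epsilon>0$. □

**Theorem 2.1** [8] *There is an absolute constant $K$ such that, for finite $X,Y\subset\mathbb R^2$, every subset of $X+Y$ in convex position has at most $K\big((|X||Y|)^{2/3}+|X|+|Y|\big)$ points.*

## 3 Limiting Jacobians of Lexicographic Linear Programs

### 3.1 Characterization and the Cartesian Product

**Theorem 3.1** *(a) A nonempty finite set $\mathcal J\subset\mathbb R^{r\times p}$ is contained in $\partial_Bf(u_0)$ for some LLP if and only if it is in lexicographic position.*

*(b) A map $\varphi:\mathbb R^p\to\mathbb R^r$ equals $f'(u_0;\cdot)$ for some LLP if and only if it is piecewise linear and lexicographically convex.*

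*In both parts, one can take $B=I$ and $b_0=u_0=0$.*

*Proof:* Necessity in (b) was shown in Section 2. For necessity in (a), let $J\in\partial_Bf(u_0)$. Choose $d$ with $f'(u_0;d)=Jd$ such that no nonzero difference $J_i-J'_i$, with $J'\in\partial_Bf(u_0)$, vanishes at $d$. By (3), $d$ is a witness of $J$.

For sufficiency, let $\varphi(d):=\operatorname{lex\,max}_{J\in\mathcal J}Jd$ in case (a), and let $\varphi$ be the given map in case (b). In both cases $\varphi$ is positively homogeneous and lexicographically convex, although in case (a) it may be discontinuous.

Take a finite set $D\subset\mathbb R^p$ containing the unit vectors and their negatives. Form the LLP with one variable for each $d\in D$, whose columns in $A$ and $C$ are $d$ and $\varphi(d)$. It is feasible for all $z$, and every feasible $v$ satisfies

$$Cv=\sum_{d\in D}v_d\,\varphi(d)\succeq\varphi(z).$$

Taking $z=0$ verifies Assumption 2.1. Hence $h$ is defined everywhere and $h\succeq\varphi$. Moreover, $h=\varphi$ on any cone that is generated by elements of $D$ and on which $\varphi$ is linear.

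In case (a), include in $D$ a basis of witnesses of each $J$. Then $h$ agrees with $J$ on the cone they generate, so $J\in\partial_Bh(0)$. In case (b), cover $\mathbb R^p$ by finitely many polyhedral cones on which $\varphi$ is linear, and include their generators. Then $h=\varphi$. □

By Lemma 2.1(c), the limiting Jacobians of an LLP are exactly the vertices of its Clarke Jacobian. This leads to a description of equality in (2).

**Theorem 3.2** *Let $P_i:=\partial f_i(u_0)$ have $n_i$ vertices.*

*(a) Equality holds in (2) if and only if every $f_i'(u_0;\cdot)$ is convex and $P_1+\dots+P_r$ has $n_1\cdots n_r$ vertices.*

*(b) Given positive integers $n_1,\dots,n_r$, let $s$ be the number of them that exceed one. Some LLP with these vertex numbers attains equality in (2) if and only if either $s<p$, or $s=p$ and every $n_i\le2$.*

*Proof:* (a) Suppose equality holds. Comparing vertices shows that $\partial_Bf(u_0)$ is the product of the vertex sets of the $P_i$. A lexicographic maximum over a product is a componentwise maximum, so (3) shows that each $f_i'(u_0;\cdot)$ is convex.

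Compare a limiting Jacobian $J$ with those that differ from it in a single row. This shows that a witness of $J$ lies in the open normal cone of $P_i$ at $J_i$, for every $i$. Thus every choice of vertices sums to a vertex of $P_1+\dots+P_r$, and different choices give different vertices.

Conversely, convexity makes $f_i'(u_0;\cdot)$ the support function of $P_i$. The vertex count means that every choice of open normal cones has a common point. Hence every vertex of the product is a limiting Jacobian.

(b) We use the following observation. If a convex set meets all $2^k$ open sign regions of linear functionals $\ell_1,\dots,\ell_k$, then these functionals are independent and have a common zero in the set. Otherwise, linear dependence or separation would give $y\neq0$ with $\sum y_j\ell_j\ge0$ on the set, which fails in the region with signs opposite to $y$.

Suppose equality holds. For each $i$ with $n_i\ge2$, take the difference of two vertices of $P_i$. By the proof of (a), these $s$ functionals realize all sign patterns, so $s\le p$.

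If $s=p$, fix one such $i$. The other $p-1$ functionals vanish together on a line through the origin. By the observation, each open normal cone of $P_i$ meets this line. These cones are disjoint and exclude the origin, so $n_i\le2$.

For existence when $s<p$, give each nonsmooth component its own variable $x_j$, and let all share one further variable $t$. Use $\max_{1\le a\le n_i}(2ax_j-a^2t)$, whose $a$th term is the unique largest at $(x_j,t)=(a,1)$. When $s=p$, use $|x_j|$. Set the remaining components to zero and apply Theorem 3.1(b). □

**Remark 3.1** For Minkowski sums, the numerical condition in (b) also follows from [6]. Part (a) is what transfers it to LLPs. In the example of [2, Appendix C], the second component is concave and nonsmooth, so strict inclusion in (2) is forced.

### 3.2 Two Parameters

The lower bound needs a refinement that can be repeated. The next lemma obtains one by shearing the integer point–line configuration of Elekes [15], so that the new breakpoints are again equally spaced.

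**Lemma 3.1** *Let $T,N\ge1$ be integers and let $\mu:=\max\{T,N,(TN)^{2/3}\}$. There are an integer $s\ge1$ with $sT\ge\mu/6$, and affine functions $\ell_{n,\sigma}:\mathbb R\to\mathbb R$ for $0\le n<T$ and $0\le\sigma<s$, such that at most $N$ of these functions are distinct and*

$$\ell_{n,\sigma}>\ell_{n,\sigma'}\quad\text{on }\ \Big]\,n+\tfrac\sigma s,\ n+\tfrac{\sigma+1}s\,\Big[\quad\text{whenever }\sigma'\ne\sigma.\tag{4}$$

*Proof:* If $T\ge N^2/16$, then $\mu\le4T$. Take $s=1$ and a single function.

If $T\le\sqrt N$, then $\mu=N$. Take $s=\lfloor N/T\rfloor$ and, for each $n$, the pieces of a convex function with the required breakpoints.

Otherwise $\mu=(TN)^{2/3}$. Set

$$s:=\Big\lfloor\Big(\frac{N^2}{16T}\Big)^{1/3}\Big\rfloor,\qquad a:=\big\lceil\sqrt{T/s}\,\big\rceil,\qquad b:=sa.$$

Then $1\le s\le T$, $sT\ge\mu/6$ and $ab\ge T$.

Let $\psi_\sigma(x):=x/(b-\sigma)+\gamma_\sigma$, with the constants chosen so that $\psi_{\sigma-1}$ and $\psi_\sigma$ agree at $\sigma/s$. The slopes increase with $\sigma$, so $\psi_\sigma$ is the unique largest on $]\sigma/s,(\sigma+1)/s[$.

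Write $n=bc+j$ with $0\le c<a$ and $0\le j<b$, and define

$$\ell_{n,\sigma}(x):=c+\psi_\sigma(x-n)=\frac{x-(j+\sigma c)}{b-\sigma}+\gamma_\sigma.$$

The first expression gives (4). The second depends only on $\sigma$ and on the integer $j+\sigma c\in[0,2b[$. The number of distinct functions is therefore at most $2s^2a\le4s^{3/2}T^{1/2}\le N$. □

**Theorem 3.3** *Let $p=2$ and $N_1,\dots,N_r\ge1$. Define*

$$t_0:=1,\qquad t_j:=(t_{j-1}N_j)^{2/3}+t_{j-1}+N_j.$$

*The maximum of $|\partial_Bf(u_0)\cap(G_1\times\dots\times G_r)|$, over all LLPs and all lists with $|G_j|\le N_j$, equals $t_r$ up to factors depending only on $r$. In particular,*

$$\Phi(2,r,N)=\Theta\big(N^{2-(2/3)^{r-1}}\big).$$

*Proof:* By Theorem 3.1(a), we must determine the largest size of a set $\mathcal J\subset G_1\times\dots\times G_r$ in lexicographic position.

For the upper bound, let $T_j$ be the number of distinct truncations of $\mathcal J$ to $j$ rows, with $T_0=1$. By Lemma 2.1, for small $\epsilon>0$ they give $T_j$ points $\sum_{i\le j}\epsilon^{i-1}J_i$ in convex position. These points lie in $X+\epsilon^{j-1}G_j$ for a set $X$ of at most $T_{j-1}$ points. Theorem 2.1 gives

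$$T_j\le K\big((T_{j-1}N_j)^{2/3}+T_{j-1}+N_j\big),$$

and hence $T_r=O(t_r)$.

For the lower bound, start with the interval $[0,1]$ and $T_0=1$. At stage $j$ there are $T_{j-1}$ equal intervals. After rescaling, apply Lemma 3.1 with $T=T_{j-1}$ and $N=N_j$. Split each interval into $s$ equal parts, and label each part with its function from (4). At most $N_j$ labels are used, and

$$T_j:=sT_{j-1}\ge\tfrac1{18}\big((T_{j-1}N_j)^{2/3}+T_{j-1}+N_j\big).$$

Identify the function $\alpha x+\beta$ with the row $(\alpha,\beta)$. Each final interval then determines a matrix, whose $j$th row is the label of its ancestor at stage $j$.

Suppose two final intervals first separate at stage $j$. Their matrices agree above row $j$. By (4), each has the strictly larger $j$th row on the interior of its own interval. Thus the matrices are distinct, and $(x,1)$ is a witness for any interior point $x$ of the corresponding interval. There are $T_r=\Omega(t_r)$ of them.

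When all $N_j=N$, the exponents satisfy $e_1=1$ and $e_j=\frac23(e_{j-1}+1)$. This gives $e_r=2-(2/3)^{r-1}$. □

### 3.3 More Parameters

Two limiting Jacobians that differ only in their last row determine a hyperplane. This gives a recursion in the dimension. The counting step follows Erdős's argument for hypergraphs [16].

**Proposition 3.1** *For $p,r\ge2$,*

$$\Phi(p,r,N)\le\Phi(p,r-1,N)+N\sqrt{\Phi(p,r-1,N)\,\Phi(p-1,r-1,N)}.\tag{5}$$

*Proof:* Let $\mathcal J\subset G_1\times\dots\times G_r$ be in lexicographic position. Let $\mathcal J'$ be its set of truncations to $r-1$ rows, and let $E\in\mathcal J'$ have $n_E$ extensions in $\mathcal J$.

Fix distinct $q,q'\in G_r$, and suppose both extend $E$. Witnesses of these two extensions are witnesses of $E$ in $\mathcal J'$, and they lie on opposite sides of $H:=\ker(q-q')$. By convexity, $E$ has a witness in $H$. By Lemma 2.1(b) and Theorem 3.1(a), there are at most $\Phi(p-1,r-1,N)$ such $E$.

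Summing over the pairs $(q,q')$ gives

$$\sum_E n_E(n_E-1)\le N^2\,\Phi(p-1,r-1,N).$$

By the Cauchy–Schwarz inequality,

$$|\mathcal J|-|\mathcal J'|=\sum_E(n_E-1)\le\Big(|\mathcal J'|\sum_En_E(n_E-1)\Big)^{1/2}.$$

Since $|\mathcal J'|\le\Phi(p,r-1,N)$, inequality (5) follows. □

**Theorem 3.4** *Fix $p\ge2$ and $r\ge1$, and let $\delta_p:=2^{3-p}/3$.*

*(a) If $r<p$, then $\Phi(p,r,N)=\Psi(p,r,N)=N^r$.*

*(b) If $r\ge p$, then $\Phi(p,r,N)=O(N^{r-\delta_p})$.*

*(c) For every $r$, $\Phi(p,r,N)=O\big(N^{2(p-1)-(2/3)^{r-1}}\big)$.*

*(d) If $r\ge k(p-1)$ for an integer $k\ge1$, then $\Phi(p,r,N)=\Omega\big(N^{(p-1)(2-(2/3)^{k-1})}\big)$.*

*Proof:* (a) Use the construction in Theorem 3.2(b), with every $n_i=N$.

(b) Each row after the $p$th contributes at most a factor $N$, so assume $r=p$. Theorem 3.3 gives the case $p=2$. For $p\ge3$, induction and (5), together with $\Phi(p,p-1,N)\le N^{p-1}$, give

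$$\Phi(p,p,N)=O\big(N^{p-1}+N^{p-\delta_{p-1}/2}\big)=O(N^{p-\delta_p}).$$

(c) The case $r=1$ is immediate, and $p=2$ is Theorem 3.3. Otherwise, put $\gamma=(2/3)^{r-2}$. By induction on $r$, both terms in (5) are $O(N^{2(p-1)-\gamma})$, which suffices.

(d) Take $p-1$ copies of the family from Theorem 3.3 with $k$ rows. Regard the rows of the $j$th copy as affine functions of $x_j$. Stack one matrix from each copy, in all possible ways. Two stacked matrices first differ within one copy, so combining the witnesses gives a witness $(x_1,\dots,x_{p-1},1)$. Apply Theorem 3.1(a). □

**Corollary 3.1** *Let $r\ge p\ge2$. Choose the rows of a matrix independently and uniformly from finite lists, each with at least $N$ elements. The matrix belongs to $\partial_Bf(u_0)$ with probability $O(N^{-\delta_p})$. If the lists are the vertex sets of the $\partial f_i(u_0)$, the same bound holds for membership in $\partial f(u_0)$.*

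*Proof:* Average Theorem 3.4(b) over all choices of $N$-element sublists. For the second statement, a vertex of the product in (2) that lies in $\partial f(u_0)$ is a vertex of that set, and hence a limiting Jacobian. □

**Remark 3.2** The lists must cover every objective, starting with the first. Given any finite set of matrices and $p\ge2$, prepend a different unit row to each. The result is in lexicographic position, with these unit vectors as witnesses. Thus the components after the first can realize an entire product, and no bound below $N^r$ holds for general piecewise linear maps.

### 3.4 Complete Lists

The LLP in Theorem 3.1(a) may have many limiting gradients outside the prescribed lists. To bound $\Psi$ from below, the pieces needed for continuity must be counted too.

**Definition 3.1** A piecewise affine map $g:\mathbb R\to\mathbb R^r$ is *admissible* if its slope vector is lexicographically nondecreasing. A *kink* is a point where this vector changes.

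An admissible map has one more piece than it has kinks. Also, $w_\epsilon^{\mathrm T}g$ is convex for all small $\epsilon>0$, because there are only finitely many changes of slope.

**Lemma 3.2** *Let $g^1,\dots,g^{p-1}$ be admissible maps with $r$ components in total, each component having at most $N$ pieces. If $g^j$ has $k_j$ pieces, then $\Psi(p,r,2N)\ge k_1\cdots k_{p-1}$.*

*Proof:* Stack the maps to form $g(x):=(g^1(x_1),\dots,g^{p-1}(x_{p-1}))$. It has $k_1\cdots k_{p-1}$ pieces, and $w_\epsilon^{\mathrm T}g$ is convex for small $\epsilon>0$.

Add a large constant to the first component, so that every piece $Ex+c$ satisfies $w_\epsilon^{\mathrm T}c>0$ for $0<\epsilon\le1$. Define $\varphi(x,t):=|t|\,g(x/|t|)$ for $t\ne0$. This map has finitely many linear pieces and extends continuously to $t=0$. For small $\epsilon>0$,

$$w_\epsilon^{\mathrm T}\varphi(x,t)=\max_{(E,c)}\big(w_\epsilon^{\mathrm T}Ex+|t|\,w_\epsilon^{\mathrm T}c\big),$$

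which is convex. So $\varphi$ is lexicographically convex.

Each component of $\varphi$ has at most $2N$ pieces, and distinct pieces of $g$ give distinct pieces of $\varphi$. Apply Theorem 3.1(b). □

**Proposition 3.2** *Fix an integer $L\ge2$. There is an $r=r(L)$ such that, for all large $N$, some admissible map with $r$ components has at most $N$ pieces in each component and $\Omega(N^{2L/(L+2)})$ kinks. The implied constant depends only on $L$.*

*Proof:* See Appendix A. □

**Theorem 3.5** *Fix $p\ge2$.*

*(a) $\Psi(p,p,N)=\Omega(N^{p-2/3})$. In particular, $\Psi(2,2,N)=\Theta(N^{4/3})$.*

*(b) For every $\eta>0$ there is an $r_0$ such that $\Psi(p,r,N)=\Omega(N^{2(p-1)-\eta})$ for all $r\ge r_0$.*

*Proof:* (a) Apply Lemma 3.1 with $T=N$. For even $n$ with $0\le n<N$, let $g_2:=\max_\sigma\ell_{n,\sigma}$ on $[n,n+1]$. Interpolate affinely between these intervals, and extend by constants outside them. Let $g_1(x):=\sum_{n=0}^N|x-n|$.

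Both functions have $O(N)$ pieces. The slope of $g_2$ can decrease only at the integers $0,\dots,N$, where that of $g_1$ increases. Hence $(g_1,g_2)$ is admissible, and it has at least $sN/2\ge N^{4/3}/12$ kinks.

Apply Lemma 3.2 to this map and to $p-2$ scalar convex functions with $N$ pieces each. The upper bound for $p=2$ follows from Theorem 3.3.

(b) Apply Lemma 3.2 to $p-1$ copies of the map in Proposition 3.2, with $L$ sufficiently large. □

## 4 Example with Nine Limiting Jacobians

**Example 4.1** For $u\in\mathbb R^2$, let $\ell_1(u)=u_1$, $\ell_2(u)=u_2$, $\ell_3(u)=-u_1-u_2$ and $\ell_4(u)=0$. Consider

$$f(u)=\operatorname{lex\,min}\big\{(v_1,v_2):\ v_1\ge\ell_j(u)\ \ \forall j,\quad v_1+v_2\ge\ell_j(u)+\ell_k(u)\ \ \forall j<k\big\},$$

which can be put in the form (1). Here $f_1$ is the largest of the four values and $f_2$ is the second largest. At the origin, they have three and four limiting gradients, respectively.

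The points $(2,1)$, $(2,-3)$ and $(2,-1)$ are witnesses of $(\ell_1,\ell_2)$, $(\ell_1,\ell_3)$ and $(\ell_1,\ell_4)$. By symmetry, nine of the twelve possible matrices are limiting Jacobians. The other three repeat a row and do not occur.

Two convex components with three and four limiting gradients could give at most seven, since a sum of two polygons has at most as many vertices as the two together. The excess arises because the same piece of $f_2$ reappears in different regions of linearity of $f_1$.

## 5 Conclusions

Lexicographic position describes exactly which matrices can be limiting Jacobians of one LLP at one point. For large lists, it forces most combinations of gradients to be absent once there are at least as many objectives as parameters. This includes the square case that arises in equation solving. For two parameters, the worst case has been determined up to constant factors for each fixed number of objectives and all list sizes.

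Two families of exponents are not determined here. For $r\ge p\ge3$ the bounds do not match; when $p=r=3$, they give exponents between $7/3$ and $8/3$. For complete lists with $p=2$ and $r\ge3$, the exponent is at most $2-(2/3)^{r-1}$ and tends to $2$, but its exact value remains open.

## Appendix A

**Proof of Proposition 3.2**

The construction places many small copies of a graph so that their segments share lines. This idea comes from the long monotone paths of Balogh et al. [17]. Sets of polynomials in a transcendental number were used to obtain small sums of dilates in [18]. The additional task here is to accompany every decrease of slope by an increase in an earlier component, using a bounded number of components.

Let $s\ge2$ be an integer, and put $R_*:=L^{2L}$ and $m:=s^{LR_*}$. All implied constants depend only on $L$. Fix a transcendental number $\xi>0$ and define

$$\kappa(\lambda):=\frac{\lambda}{1+\xi\lambda}.$$

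Then $0=\kappa(0)<\kappa(1)<\dots<\kappa(s-1)$. Near $-1/\xi$, the function $\kappa$ takes arbitrarily large values of both signs.

For $b=0,\dots,L$, we construct real numbers $\tau_1,\dots,\tau_{2b}$, with $\xi,\tau_1,\dots,\tau_{2b}$ algebraically independent, and an admissible map $g^b$ with $O(1)$ components, such that:

1. Every slope of a component is $\kappa(\lambda)$ for some $\lambda\in\Lambda_b:=\{0,\dots,s-1,\tau_1,\dots,\tau_{2b}\}$.
2. The map has at least $m^{2b}$ kinks.
3. Each component has $O(m^{1+b(1+1/L)})$ pieces.

Start with $g^0(x):=\max\{0,\kappa(1)x\}$. Suppose $g^b$ has been constructed, where $b<L$.

*Positions of the copies.* Let $R:=L^{2b}$ and $M:=m^{1/R}$, which is an integer. Let $S$ be the set of values of polynomials in $\tau_1,\dots,\tau_{2b}$ with degree less than $L$ in each variable and coefficients in $\{0,\dots,M-1\}$. Then $|S|=M^R=m$.

For each $\lambda\in\Lambda_b$,

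$$|S-\lambda S|=O(m^{1+1/L}).\tag{6}$$

Indeed, for an integer $\lambda\in\{0,\dots,s-1\}$, each of the $R$ coefficients takes at most $sM$ values, and $(sM)^R=s^Rm\le m^{1+1/L}$. For $\lambda=\tau_j$, there are $R(1+1/L)$ monomials, and each coefficient takes fewer than $2M$ values.

Define

$$Q:=\{(\alpha+\xi\beta,\ \beta):\alpha,\beta\in S\}.$$

By algebraic independence, its $m^2$ points have distinct first coordinates. For $(x_q,y_q)=(\alpha+\xi\beta,\beta)$,

$$y_q-\kappa(\lambda)x_q=\frac{\beta-\lambda\alpha}{1+\xi\lambda}.\tag{7}$$

*The copies.* Choose $\theta>0$ smaller than every gap between the first coordinates of $Q$. Shrink the graph of $g^b$ by a homothety and translate it, so that all kinks lie in $]0,\theta[$. This preserves slopes and numbers of pieces.

For each point of $Q$ and each component $i$, define

$$\hat g_i(x):=y_q+g_i^b(x-x_q)\qquad\text{on }[x_q,x_q+\theta].$$

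By (6) and (7), each piece of $g_i^b$ gives rise to only $O(m^{1+1/L})$ distinct affine functions over all the copies.

*Connecting the copies.* Choose $\tau_{2b+1}$ and $\tau_{2b+2}$, preserving algebraic independence, with $\kappa(\tau_{2b+1})$ sufficiently large and positive and $\kappa(\tau_{2b+2})$ sufficiently large and negative. In each component, every gap between consecutive copies can then be bridged by two segments with these slopes. Extend $\hat g$ affinely beyond the first and last copies.

The map $\hat g$ is continuous, and the bridges add $O(m^2)$ pieces to each component. Let $Y$ consist of the endpoints of the copies and the bends of all bridges, so $|Y|=O(m^2)$. Outside $Y$, every change in the slope vector of $\hat g$ is inherited from $g^b$ and is therefore lexicographically positive.

*Restoring admissibility.* Number the intervals cut out by $Y$ from left to right as $0,\dots,|Y|$. Write these numbers in base $s$, using $k=\lfloor\log_s|Y|\rfloor+1=O(1)$ digits. For $i=1,\dots,k$, let $\chi_i$ be a continuous function whose slope on each interval is $\kappa(\sigma)$, where $\sigma$ is the $i$th most significant digit of that interval's number.

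When a number increases by one, the most significant digit that changes increases. Hence the slope vector of $\chi=(\chi_1,\dots,\chi_k)$ increases lexicographically at every point of $Y$, and it changes nowhere else. Each $\chi_i$ has $O(m^2)$ pieces.

It follows that $g^{b+1}:=(\chi,\hat g)$ is admissible and satisfies property 1. It contains $m^2$ copies of every kink of $g^b$, which gives property 2. Each of its components has

$$O\big(m^{1+1/L}\cdot m^{1+b(1+1/L)}+m^2\big)=O\big(m^{1+(b+1)(1+1/L)}\big)$$

pieces, which gives property 3.

At $b=L$, there are at least $m^{2L}$ kinks and $O(m^{L+2})$ pieces per component. Append zero components so that their number does not depend on $s$. Given a large $N$, take the largest $s$ for which the bound on the pieces is at most $N$. Since $m$ is a fixed power of $s$, we have $m^{L+2}=\Theta(N)$. The number of kinks is therefore $\Omega(N^{2L/(L+2)})$. □

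## References

1. Harwood, S.M., Höffner, K., Barton, P.I.: Efficient solution of ordinary differential equations with a parametric lexicographic linear program embedded. Numer. Math. **133**, 623–653 (2016)
2. Gomez, J.A., Höffner, K., Khan, K.A., Barton, P.I.: Generalized derivatives of lexicographic linear programs. J. Optim. Theory Appl. **178**, 477–501 (2018)
3. Fukuda, K., Weibel, C.: f-vectors of Minkowski additions of convex polytopes. Discrete Comput. Geom. **37**, 503–516 (2007)
4. Sanyal, R.: Topological obstructions for vertex numbers of Minkowski sums. J. Combin. Theory Ser. A **116**, 168–179 (2009)
5. Weibel, C.: Maximal f-vectors of Minkowski sums of large numbers of polytopes. Discrete Comput. Geom. **47**, 519–537 (2012)
6. Montúfar, G., Ren, Y., Zhang, L.: Sharp bounds for the number of regions of maxout networks and vertices of Minkowski sums. SIAM J. Appl. Algebra Geom. **6**, 618–649 (2022)
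7. Hempel, A.B., Goulart, P.J., Lygeros, J.: Every continuous piecewise affine function can be obtained by solving a parametric linear program. In: Proceedings of the European Control Conference (2013)
8. Eisenbrand, F., Pach, J., Rothvoß, T., Sopher, N.B.: Convexly independent subsets of the Minkowski sum of planar point sets. Electron. J. Combin. **15**, N8 (2008)
9. Bílka, O., Buchin, K., Fulek, R., Kiyomi, M., Okamoto, Y., Tanigawa, S., Tóth, C.D.: A tight lower bound for convexly independent subsets of the Minkowski sums of planar point sets. Electron. J. Combin. **17**, N35 (2010)
10. Koiran, P., Portier, N., Tavenas, S., Thomassé, S.: A τ-conjecture for Newton polygons. Found. Comput. Math. **15**, 185–197 (2015)
11. Sherali, H.D.: Equivalent weights for lexicographic multi-objective programs: characterizations and computations. European J. Oper. Res. **11**, 367–379 (1982)
12. Sugishita, N., Carvalho, M.: Complexity of bilevel linear and bilevel pricing problems with a single upper-level variable. arXiv:2510.21126 (2025)
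13. Scholtes, S.: Introduction to Piecewise Differentiable Equations. Springer, New York (2012)
14. Clarke, F.H.: Optimization and Nonsmooth Analysis. SIAM, Philadelphia (1990)
15. Elekes, G.: Sums versus products in number theory, algebra and Erdős geometry. In: Paul Erdős and His Mathematics II. János Bolyai Mathematical Society, Budapest (2002)
16. Erdős, P.: On extremal problems of graphs and generalized graphs. Israel J. Math. **2**, 183–190 (1964)
17. Balogh, J., Regev, O., Smyth, C., Steiger, W., Szegedy, M.: Long monotone paths in line arrangements. Discrete Comput. Geom. **32**, 167–176 (2004)
18. Konyagin, S., Łaba, I.: Distance sets of well-distributed planar sets for polygonal norms. Israel J. Math. **152**, 157–179 (2006)
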